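# The Price of Memoryless Rounding for Clustering with Moving Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cut&Round scheme of Christou, Skoulakis and Cevher turns a fractional placement of $k$ facilities on a tree into an integral one. It sees neither the clients nor the past: its output depends only on the current fractional placement and one random seed. We ask how well such a *memoryless* rounding can do when it is free to work on the original metric. In the plane, the optimal loss in moving cost is $\Theta(\log k)$. The lower bound holds on the square grid for every rounding with a finite guarantee on the connection cost. We prove it by extracting a linear oblivious routing from the rounding. The upper bound holds on every doubling metric, is computed in polynomial time, and preserves the expected connection cost of every client within a constant factor. We also show that Cut&Round itself can lose a factor $k$ in moving cost, rather than the stated factor 4, and we give a replacement with constant loss. It follows that the optimal loss over all $n$-point metrics is $\Theta(\log n)$.

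## 1 Introduction

In clustering with moving costs, $k$ facilities serve a changing population of clients. One pays for the distance from each client to its nearest facility and for the distance that the facilities travel. A common approach is to maintain a fractional placement by convex optimization and to round it at every step.

Christou, Skoulakis and Cevher [9] use a rounding of a particularly convenient kind. Their scheme Cut&Round draws a seed once and then applies the same function at every step. A rounding of this kind stores no distribution over placements, and parties that share the seed obtain nearby placements from nearby inputs without communicating. We study this requirement on its own.

**Problem 1** (*Memoryless Rounding with Moving Costs*)**.** *Fix a metric on $n$ points and a number $k$ of facilities. Choose a random function $y\mapsto F(y)$ from fractional to integral placements such that, in expectation,*

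1. *every client pays at most $\alpha$ times its fractional connection cost;*
2. *for all $y,y'$, moving from $F(y)$ to $F(y')$ costs at most $\sigma$ times as much as moving from $y$ to $y'$.*

In [9] the metric is first embedded into a Hierarchical Separation Tree (HST), which puts a factor $\log n$ into both $\alpha$ and $\sigma$. Problem 1 does not mention trees, and on a line the detour is wasteful: systematic sampling gives $\alpha=\sigma=1$. The next case is the planar grid, on which [9] run their first experiment.

**Q.** *How much must a memoryless rounding lose if it may work directly on the metric? In particular, is a constant loss possible in the plane?*

**Our Contribution and Techniques.** We determine the order of both losses in the plane. The logarithm can be removed from the connection cost. In the moving cost it can be reduced to $\log k$, and no further.

1. We prove $\sigma=\Omega(\log k)$ on the grid for every finite $\alpha$. Once the seed is fixed, a rounding is a piecewise constant function. Integrating its jumps gives a *linear* rule for routing demands, and such rules lose a logarithmic factor on the grid.
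2. We obtain $\alpha=\mathcal O(1)$ and $\sigma=\mathcal O(\log k)$ on every doubling metric. We round on a tree that depends on $y$. At a scale where one cluster holds most of the nearby mass, the tree records this fact but not the position of the cluster. The cluster can then move without disturbing that scale.
3. We show that the moving-cost guarantee stated for Cut&Round fails already on a star. We construct a memoryless rounding with constant $\alpha$ and $\sigma$ on every HST.

**Related Work.** Without moving costs, Charikar and Li [7] round with a constant expected loss for each client. Bansal et al. [4] round fractional $k$-server solutions on HSTs with constant loss, using the history of the process. Coester, Huang and Mitzenmacher [10] give competitive algorithms for clustering with moving costs by a reduction to $k$-server.

The closest results concern two special cases of Problem 1. The first is the uniform metric, where rounding with exact marginals is known as correlated sampling on the hypersimplex. The bounds $\mathcal O(\log n)$ [8] and $\mathcal O(\log k)$ [18] were recently improved to a constant by Cesari and Colomboni [5], using the sampler of Anari, Haqi and Ma [2]. We use their result for HSTs, but not for doubling metrics.

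The second case is $k=1$. With exact marginals this is the rounding problem of Kleinberg and Tardos [15]. Such a rounding of the grid embeds the earthmover distance into $L_1$ (see Charikar [6]), so the lower bounds of [17, 12] apply to it. That argument needs the marginals. Without them, the case $k=1$ is a $0$-extension problem, which has constant loss in the plane [3]. Our lower bound assumes no marginals and comes from the interaction of many facilities. We know of no earlier bound on $\sigma$ for the plane that is independent of $n$ and covers general $k$.

Charging only the scales at which mass grows is an idea from [11]. Adapting a tree to a fractional solution is the idea behind Lee's fusible HSTs [16]. Those trees depend on the history, and we use no result about them.

## 2 Preliminaries and Our Results

Let $(V,d)$ be a metric with $|V|=n$, and let $B(x,t)$ denote a closed ball. The metric has *doubling dimension* at most $\dim$ if every ball is covered by $2^{\dim}$ balls of half the radius. For $g\in\mathbb R^V$ with zero sum, $\|g\|$ is the minimum cost of transporting the positive part of $g$ to its negative part.

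**Definition 1.** *A fractional placement is a vector $y\in[0,1]^V$ with sum $k$. An integral placement is a vector $F\in\mathbb Z_{\ge0}^V$ with sum $k$. The fractional connection cost of $x\in V$ is*
$$c_y(x):=\int_0^\infty \max\bigl(0,\,1-y(B(x,t))\bigr)\,dt,$$
*which is the cost of bringing the nearest unit of $y$ to $x$.*

On an HST, $c_y$ and $\|\cdot\|$ are the costs in Definitions 7 and 8 of [9], with $\gamma=1$. We write $d(x,F)$ for the distance from $x$ to the support of $F$.

**Definition 2.** *A memoryless $(\alpha,\sigma)$-rounding is a measurable map from a fractional placement $y$ and a random seed to an integral placement $F(y)$ such that, for all $x,y,y'$,*
$$\mathbb E\,d(x,F(y))\le\alpha\, c_y(x),\qquad \mathbb E\,\|F(y)-F(y')\|\le\sigma\,\|y-y'\|.$$
*We call $\sigma$ the stretch.*

Our two main results match.

**Theorem 1.** *On the $L\times L$ grid graph with $2\le k\le L^2/2$, every memoryless $(\alpha,\sigma)$-rounding with $\alpha<\infty$ has $\sigma=\Omega(\log k)$.*

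**Theorem 2.** *Every metric of doubling dimension $\dim$ has a memoryless $(C,\,C\log(k+1))$-rounding, where $C$ depends only on $\dim$. It is computed with a number of arithmetic operations polynomial in $n$ and in the logarithm of the aspect ratio.*

**Remark 1.** Definition 1 lets facilities share a vertex. This strengthens Theorem 1, and Theorem 2 makes use of it. An online learner that needs $k$ distinct vertices can follow $F$ lazily with a set $\widehat F\supseteq\operatorname{supp}F$. To cover a missing point, take an optimal matching from $\widehat F$ to $F$ that matches each common point to itself, and move a facility matched to the missing point. The potential $\|\widehat F-F\|$ drops by at least the distance moved, so neither total cost increases beyond the initial potential.

### 2.1 HSTs and Cut&Round

As in [9], an HST has all leaves at level $0$, and the edge above a node of level $l$ has length $2^l$. Theorem 4 of [9] states that Cut&Round is a memoryless $(1,4)$-rounding on the leaves of any HST. (We use the numbering of the submitted version.) Its claim about the stretch is incorrect.

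**Proposition 1.** *On the star with $2k$ leaves, Cut&Round has stretch at least $k$.*

The following theorem can take its place in the regret analysis of [9], with different constants.

**Theorem 3.** *Every HST has a memoryless $(16,\mathcal O(1))$-rounding. Every $n$-point metric has a memoryless $(\mathcal O(\log n),\mathcal O(\log n))$-rounding. Both place the facilities on distinct vertices.*

By Theorems 1 and 3, the optimal stretch in the worst case over $n$-point metrics and over $k$ is $\Theta(\log n)$.

## 3 Overview of our approach

The proofs have three parts.

1. Section 3.1 rounds masses on a fixed tree and bounds the errors passed from one depth to the next. This gives Theorem 3.
2. Section 3.2 turns a memoryless rounding into a linear routing. This gives Theorem 1.
3. Section 4 builds a binary tree from $y$ and applies the first part to it. This gives Theorem 2.

### 3.1 Rounding on a Fixed Tree

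**Definition 3.** *An $s$-splitter is a random map that sends each $z\in\mathbb R_{\ge0}^q$ with integer sum at most $k$ to an integer vector $Z$ with the same sum. It must satisfy $Z_u\in\{\lfloor z_u\rfloor,\lceil z_u\rceil\}$, $\mathbb EZ=z$, and $\mathbb E\|Z-Z'\|_1\le s\|z-z'\|_1$, also when $z$ and $z'$ have different sums.*

**Lemma 1.** *There is a $1$-splitter for $q=2$ and a $12$-splitter for every $q$.*

Consider a rooted tree with all leaves at the same depth and with nonnegative leaf masses of total $k$. Let $x_v$ be the mass below node $v$.

**Lemma 2.** *Suppose that an $s$-splitter is available for the children of every node. Then there is a random map $x\mapsto Y$ to integer masses with $Y_v\in\{\lfloor x_v\rfloor,\lceil x_v\rceil\}$ and $\mathbb EY_v=x_v$ at every node. For two inputs, let $\delta_i=\sum_v|x_v-x'_v|$ and $\Delta_i=\sum_v\mathbb E|Y_v-Y'_v|$, with sums over the nodes of depth $i$. Then*
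$$\Delta_0=0,\qquad \Delta_{i}\le s\,(\Delta_{i-1}+10\,\delta_i).$$

In particular, errors on a binary tree add up but are never multiplied. The proofs of Proposition 1, both lemmas and Theorem 3 are in Section A of the Appendix.

### 3.2 From Roundings to Routings

Let $H$ be a connected graph with oriented edges of unit length. Write $\partial f$ for the divergence of a flow $f$, and $\chi_e$ for the divergence of the unit flow on edge $e$. The transportation norm of $H$ is $\|g\|_H=\min\{\|f\|_1:\partial f=g\}$.

**Definition 4.** *A linear routing is a linear map $R$ from zero-sum vectors to flows with $\partial Rg=g$. Its ratio is $\max_e\|R\chi_e\|_1$.*

Fix a vertex $o$ of $H$ and numbers $m,t>0$. Let $Q$ be the set of vectors $z\in\mathbb R^{V(H)}$ with sum $m$ and with $0<z_p<t$ for all $p\ne o$. We identify $Q$ with an open cube.

**Lemma 3.** *Let $G$ be a jointly measurable random function on $Q$ whose values lie in a fixed finite set of vectors with sum $m$. Suppose that for all $z\in Q$, all edges $e$, and all $\varepsilon>0$ with $z+\varepsilon\chi_e\in Q$,*
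$$\|G(z)-z\|_1\le\beta\ \text{ almost surely},\qquad \mathbb E\|G(z+\varepsilon\chi_e)-G(z)\|_H\le\kappa\varepsilon .$$
*Then $H$ has a linear routing of ratio at most $2\kappa+6\beta\operatorname{diam}(H)/t$.*

This is where the absence of memory is used. For a fixed seed, $G$ is a function and has a derivative in the sense of distributions. A rounding with memory may come back to the same $z$ with a different output.

**Lemma 4.** *If $N\ge 2$ is a power of two, every linear routing of the $N\times N$ grid has ratio $\Omega(\log N)$.*

Lemma 4 is not new. A linear routing embeds $\|\cdot\|_H$ into $\ell_1$, so the lemma follows from Gartland and Ostrovskii [12]. We include a short direct proof in the spirit of Ornstein's non-inequality [19].

To prove Theorem 1, we represent each vertex of a small grid by a block of a large grid. A block holds so many facilities that the error term in Lemma 3 is bounded. The details are in Section B of the Appendix.

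## 4 $\mathcal O(\log k)$-Stretch for Doubling Metrics

Here and in Section C, $\lesssim$ hides factors that depend only on the doubling dimension. Scale the metric so that its minimum distance is $2$. Put $r_j=2^j$, and let $h$ be least with $r_h\ge\operatorname{diam}(V)$. For each level $j=0,\dots,h-1$, the seed contains independent uniform variables
$$\rho_j\in[r_j/4,\,r_j/2],\qquad \zeta_j\in[3,4],\qquad \theta_j\in[2/3,\,3/4].$$

**Cells.** Fix an ordered maximal set $N_j\subseteq V$ with pairwise distances greater than $r_j/4$. Let $\pi_j(u)$ be the first point of $N_j$ within distance $\rho_j$ of $u$. Thus $d(u,\pi_j(u))\le r_j/2$ and $\pi_0(u)=u$. Color $N_j$ greedily so that distinct points within distance $3r_j$ get different colors. The number of colors is $\lesssim1$. None of this depends on $y$.

**Types.** Write $[t]_0^1=\min(1,\max(0,t))$. The *inner* and *outer mass* of $u$ at level $j$ are
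$$I_j(u)=\sum_v y_v\Bigl[2-\frac{4d(u,v)}{r_j}\Bigr]_0^1,\qquad J_j(u)=\sum_v y_v\Bigl[\zeta_j+1-\frac{d(u,v)}{r_j}\Bigr]_0^1 .$$
The inner weight equals $1$ up to distance $r_j/4$ and vanishes from $r_j/2$ on. The outer weight equals $1$ up to $3r_j$ and vanishes from $5r_j$ on. We write $\hat I=\max(1,I)$ and $\hat J=\max(1,J)$, and apply two tests:
$$\text{(T1)}\quad J_j(u)\ge\theta_j,\qquad\qquad\text{(T2)}\quad I_j(u)\ge\theta_j\,\hat J_j(u).$$

**Definition 5.** *At a level $j\ge1$, the type of $u$ is* final *if (T1) fails,* heavy *if both tests pass, and* open *otherwise. At level $0$ every point is final.*

*The* label *of $u$ at level $j$ is its type together with the color of $\pi_j(u)$, except that a heavy label has no color.*

*The* address *of $u$ lists its labels from level $h-1$ down to its highest final level $j^*$, followed by blanks down to level $0$. The* location *of this address is $\pi_{j^*}(u)$.*

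Let $K\lesssim1$ be the number of possible symbols, including the blank. Encode each symbol by $\lceil\log_2K\rceil$ bits. Addresses are then leaves of a fixed complete binary tree. A *level-$j$ node* is a node that specifies the symbols at levels $h-1,\dots,j$.

**Algorithm 1** Memoryless rounding for doubling metrics.

```
1: Input: a fractional placement y and the seed.
2: Compute the address of every point u, and put mass y_u on it.
3: Round these masses on the binary tree by Lemma 2 with s = 1,
   using an independent part of the seed.
4: For each address v, place Y_v facilities at the location of v.
```

Only nodes of positive mass need to be visited, and there are $\lesssim nh$ of them. The next lemma shows that an address retains enough geometric information, although heavy labels name no cell. With $y'=y$ it shows that locations are well defined.

**Lemma 5.** *Let $\|y-y'\|_1\le1/5$. Suppose that the address of $u$ under $y$ and the address of $u'$ under $y'$ agree at all levels $\ge j$ and are not blank at level $j$. Then $d(u,u')\le r_j$. If they are not heavy at level $j$, then $\pi_j(u)=\pi_j(u')$.*

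**Lemma 6.** *Algorithm 1 satisfies $\mathbb E\|F(y)-F(y')\|\lesssim\log(k+1)\,\|y-y'\|$ for all $y,y'$.*

**Lemma 7.** *Algorithm 1 satisfies $\mathbb E\,d(x,F(y))\lesssim c_y(x)$ for all $x,y$.*

Theorem 2 follows from Lemmas 6 and 7, which are proved in Section C of the Appendix. Both proofs charge a level for the relative growth of mass at that scale. This growth sums to $\mathcal O(\log (k+1))$. A client is charged for it only until its ball has mass $K$. After that, it can be left without a nearby facility only if two different levels cut the ball.

## 5 Conclusion

In the plane, a memoryless rounding can preserve all connection costs within a constant factor, and the optimal loss in moving cost is $\Theta(\log k)$. Over all metrics the optimal stretch is $\Theta(\log n)$. It remains open whether constant $\alpha$ is compatible with stretch $\mathcal O(\log n)$ on every metric.

**Limitations:** Theorem 1 does not bound the regret of learning algorithms, and it does not apply to roundings with memory. Theorem 3 calls a maximum-entropy sampler whose running time we do not analyze. Theorem 2 needs some assumption on the metric. Indeed, for $k=1$ a memoryless rounding rounds the earthmover relaxation of $0$-extension, whose integrality gap with $n$ terminals is $\Omega(\sqrt{\log n})$ [14].

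# Appendix

## A Rounding on Trees (Proofs of Sections 2.1 and 3.1)

### A.1 Proof of Proposition 1

Number the leaves $1,\dots,2k$ in the order in which Cut&Round visits them, and let $\alpha_i$ be the threshold of leaf $i$. Take
$$y=(0,\tfrac12,\dots,\tfrac12,1),\qquad y'=(\tfrac12,\dots,\tfrac12).$$
The edges have length $1$, so the transportation norm is the $\ell_1$ norm and $\|y-y'\|=1$.

Suppose that the remaining mass is an integer and that the next two leaves $i,i+1$ have mass $1/2$. The subroutine Alloc of [9] opens leaf $i$ if $\alpha_i\le1/2$, and almost surely it makes the opposite decision at leaf $i+1$. Hence $F(y)$ is determined by the even-numbered thresholds, while each coordinate of $F(y')$ is a fair bit determined by an odd-numbered threshold. Each of the $2k$ coordinates differs with probability $1/2$, so $\mathbb E\|F(y)-F(y')\|=k$. ∎

The analysis in Section E.4 of [9] assumes that a child whose mass changes is visited first. A fixed order cannot ensure this for all pairs of inputs.

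### A.2 Proof of Lemma 1

For $q=2$, draw $U$ uniformly from $[0,1)$ and set $Z_1=\lfloor z_1+U\rfloor$ and $Z_2=\lceil z_2-U\rceil$. The sum is preserved because $z_1+z_2$ is an integer. Each $Z_u$ is unbiased and nondecreasing in $z_u$, so $\mathbb E|Z_u-Z_u'|=|z_u-z_u'|$.

For general $q$ we use the following result.

**Theorem** ([5, Corollary 1.4], building on [2])**.** *For all $M\ge k$ there is a jointly measurable random map $A$ from $\{x\in[0,1]^M:\sum_i x_i=k\}$ to $k$-subsets of $[M]$ with $\Pr[i\in A(x)]=x_i$ and $\mathbb E|A(x)\triangle A(x')|\le6\|x-x'\|_1$.*

Add the coordinate $z_0=k-\sum_{u\ge1}z_u$. Put $x_{u,i}=\min(1,\max(0,z_u-i+1))$ for $0\le u\le q$ and $1\le i\le k$. Then $x$ has sum $k$, and $\|x-x'\|_1\le2\|z-z'\|_1$. Let $Z_u$ count the pairs $(u,i)$ in $A(x)$. For each $u$, at most one $x_{u,i}$ is fractional, so almost surely $Z_u\in\{\lfloor z_u\rfloor,\lceil z_u\rceil\}$. In particular $Z_0=z_0$, so the sum is preserved. The marginals and the factor $12$ follow from the theorem. ∎

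### A.3 Proof of Lemma 2

Give the root $k$ facilities and proceed downwards, with an independent splitter seed for each depth. Suppose that $Y_v$ has been chosen. Below, $u$ ranges over the children of $v$, and $\{\cdot\}$ denotes the fractional part.

**Construction.** Let $\phi=\{x_v\}$. If $\phi>0$, consider Gomory's mixed-integer function [13],
$$\psi_\phi(t)=\min\bigl((1-\phi)\{t\},\ \phi(1-\{t\})\bigr)=\min_{m\in\mathbb Z}\max\bigl((1-\phi)(t-m),\ \phi(m-t)\bigr).$$
The second form shows that $\psi_\phi$ is subadditive and $1$-Lipschitz. Put $a_u=\psi_\phi(x_u)$. Then
$$\|a\|_1\ge\psi_\phi(x_v)=\phi(1-\phi).$$
Let $w=a/\|a\|_1$. If $\phi=0$, let $w$ be the uniform probability vector. Set
$$\xi=Y_v-x_v,\qquad z_u=x_u+\xi w_u .$$
For $\phi>0$ we have $(1-\phi)w_u\le1-\{x_u\}$ and $\phi w_u\le\{x_u\}$. For $\phi=0$ we have $\xi=0$. In both cases $z_u\in[\lfloor x_u\rfloor,\lceil x_u\rceil]$. Also $\sum_uz_u=Y_v$ and $\mathbb Ez_u=x_u$. Applying the splitter to $z$ gives values $Y_u$ with the required range and mean.

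**Two inputs.** Let $\delta=\sum_u|x_u-x'_u|$. Then
$$\|z-z'\|_1\le\delta+|\xi-\xi'|+|\xi|\,\|w-w'\|_1\le2\delta+|Y_v-Y'_v|+|\xi|\,\|w-w'\|_1 .$$
We claim that the last term has expectation at most $8\delta$. Let $\lambda=\min(\phi,1-\phi)$, and note that $\mathbb E|\xi|=2\phi(1-\phi)\le2\lambda$. If $\lambda\le\delta$, the claim follows from $\|w-w'\|_1\le2$.

Otherwise $x_v$ and $x_v'$ lie strictly between the same two consecutive integers, and $|\phi-\phi'|\le\delta$. Replacing $\phi$ by $\phi'$ multiplies each term in the first form of $\psi_\phi$ by a factor within $1\pm\delta/\lambda$. Hence $\|a-a'\|_1\le(\delta/\lambda)\|a\|_1+\delta$, and
$$\|w-w'\|_1\le\frac{2\|a-a'\|_1}{\|a\|_1}\le\frac{4\delta}{\phi(1-\phi)} .$$
This proves the claim. The splitter's seed is independent of $(z,z')$, so
$$\sum_u\mathbb E|Y_u-Y'_u|\le s\bigl(\mathbb E|Y_v-Y'_v|+10\delta\bigr).$$
Summing over the nodes $v$ of depth $i-1$ finishes the proof. ∎

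### A.4 Proof of Theorem 3

Add a path above the root so that the height is a multiple of $4$. Keep only the levels divisible by $4$, and apply Lemma 2 with $s=12$. Each leaf receives at most one facility.

**Connection cost.** Let $v_l$ be the level-$l$ ancestor of a leaf $x$. If $v_l$ is its highest kept ancestor with no facility, then $d(x,F)\le16\cdot2^{l+1}$. Since $\Pr[Y_v=0]=\max(0,1-y_v)$ for kept nodes,
$$\mathbb E\,d(x,F)\le16\sum_{l}2^{l+1}\max(0,1-y_{v_l})=16\,c_y(x).$$

**Moving cost.** Index $\delta_l$ and $\Delta_l$ by the levels of the original HST. Then $\|y-y'\|=\sum_l2^l\delta_l$ and $\mathbb E\|F-F'\|=\sum_l2^l\Delta_l$. Let $W=\sum_{4\mid l}2^l\Delta_l$. Lemma 2 gives $\Delta_l\le12(\Delta_{l+4}+10\delta_l)$ on kept levels, so
$$W\le\tfrac34W+120\|y-y'\|.$$
As $\Delta_l$ is nonincreasing in $l$, we get $\mathbb E\|F-F'\|\le15W\le7200\|y-y'\|$.

**General metrics.** By [11], there is a random HST $\mathcal T$ with leaves $V$ such that, after scaling, $d\le d_{\mathcal T}$ and $\mathbb E\,d_{\mathcal T}\le\mathcal O(\log n)\,d$. Make $\mathcal T$ part of the seed and round on it. The integral costs under $d$ are at most those under $d_{\mathcal T}$. Each fractional cost grows by $\mathcal O(\log n)$ in expectation, as one sees by keeping a transportation plan that is optimal for $d$. ∎

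## B The Lower Bound (Proofs of Section 3.2)

### B.1 Proof of Lemma 3

We use the structure theorem for functions of bounded variation [1, Sections 3.7–3.9 and 4.4]. If such a function $G$ on an open cube takes finitely many values, then its distributional derivative in each direction $v$ is
$$D_vG=(G^+-G^-)\,\langle\nu,v\rangle\,\mathcal H|_S. \tag{1}$$
Here $S$ is the jump set, $\nu$ is its unit normal, $G^\pm$ are the values on its two sides, and $\mathcal H$ is Hausdorff measure of codimension one. None of these depends on $v$.

**Fixing the seed.** For each edge $e$ define the random variable
$$\kappa_e=\liminf_{i\to\infty}\ \frac{i}{|Q|}\int_{Q\cap(Q-\chi_e/i)}\|G(z+\chi_e/i)-G(z)\|_H\,dz .$$
Fatou's lemma gives $\mathbb E\kappa_e\le\kappa$. By this and Fubini's theorem, almost every seed has all $\kappa_e$ finite and $\|G(z)-z\|_1\le\beta$ for almost every $z$. Fix such a seed.

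Difference quotients converge in the sense of distributions. So $D_{\chi_e}G$ is a measure whose total variation, in the norm $\|\cdot\|_H$, is at most $|Q|\kappa_e$. The vectors $\chi_e$ span all directions of $Q$. Thus $G$ has bounded variation, and (1) gives
$$\int_S\|G^+-G^-\|_H\,|\langle\nu,\chi_e\rangle|\,d\mathcal H\le|Q|\,\kappa_e. \tag{2}$$

**Integrating the jumps.** Choose a smooth, compactly supported probability density $\eta$ on $Q$ with $\eta\le2/|Q|$, each of whose partial derivatives has $L_1$ norm at most $3/t$. A product of unimodal densities on $(0,t)$ with maxima sufficiently close to $1/t$ has these properties.

For each of the finitely many possible jumps $g$, fix a flow $f(g)$ with $\partial f(g)=g$ and $\|f(g)\|_1=\|g\|_H$. Define
$$R_0v=\int_S\eta\;f(G^+-G^-)\,\langle\nu,v\rangle\,d\mathcal H .$$
This is linear in $v$, although $f$ need not be linear. By (2), $\|R_0\chi_e\|_1\le2\kappa_e$. By (1) and integration by parts,
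$$\partial R_0v=\int\eta\,d(D_vG)=-\int G\,D_v\eta\,dz=v+Ev,\qquad Ev:=-\int(G(z)-z)\,D_v\eta\,dz .$$
The vector $Ev$ has zero sum and is linear in $v$. Since $\chi_e$ has two nonzero coordinates, $\|E\chi_e\|_1\le6\beta/t$.

**Correcting the error.** Let $R_1$ be the linear routing that connects every vertex to $o$ along a fixed shortest path. It satisfies $\|R_1g\|_1\le\operatorname{diam}(H)\|g\|_1$. Then $R=R_0-R_1E$ is a linear routing, and
$$\|R\chi_e\|_1\le b_e:=2\kappa_e+6\beta\operatorname{diam}(H)/t\quad\text{for every }e.$$
The vectors $(b_e)$ for which such a routing exists form a polyhedron, being a projection of one. The random vector $(b_e)$ lies in it almost surely, and hence so does its mean. ∎

### B.2 Proof of Lemma 4

Consider the path with vertices $p=0,\dots,N-1$ and edges $i=1,\dots,N-1$. Its divergence is $\partial f(p)=f(p+1)-f(p)$, where $f(0)=f(N)=0$. For $1\le a<N$ put
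$$s_a(i)=\sqrt{\tfrac2N}\sin\tfrac{\pi ai}{N},\qquad c_a(p)=\sqrt{\tfrac2N}\cos\tfrac{\pi a(p+1/2)}{N},\qquad \lambda_a=2\sin\tfrac{\pi a}{2N}.$$
The $s_a$ are an orthonormal basis of the flows, the $c_a$ are orthonormal, and $\partial s_a=\lambda_ac_a$.

On the grid, let $h_{ab}=s_a\otimes c_b$ be a flow on the horizontal edges, and $v_{ab}=c_a\otimes s_b$ a flow on the vertical edges. Let $c_{ab}=c_a\otimes c_b$. Then $\partial h_{ab}=\lambda_ac_{ab}$ and $\partial v_{ab}=\lambda_bc_{ab}$, and every flow $f$ satisfies
$$\langle\partial f,c_{ab}\rangle=\lambda_a\langle f,h_{ab}\rangle+\lambda_b\langle f,v_{ab}\rangle .$$
Let $R$ have ratio $\varrho$ and put $P=R\partial$. Each column of $P$ has $\ell_1$ norm at most $\varrho$. Apply the last identity to $f=Rc_{ab}=Pv_{ab}/\lambda_b=Ph_{ab}/\lambda_a$ to get
$$1=\frac{\lambda_a}{\lambda_b}\langle Pv_{ab},h_{ab}\rangle+\frac{\lambda_b}{\lambda_a}\langle Ph_{ab},v_{ab}\rangle .$$
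Average over $a,b\in[2^j,2^{j+1})$ and sum over $0\le j<\log_2N$. The result has the form
$$\log_2N=\sum_{e,e'}\Gamma_{e'e}P_{e'e},$$
where $\Gamma_{e'e}=0$ if the two edges are parallel. We show that $|\Gamma_{e'e}|=\mathcal O(N^{-2})$. As there are fewer than $2N^2$ edges, this gives $\log_2N=\mathcal O(\varrho)$.

By symmetry, let $e'=(i,q)$ be horizontal and $e=(p,i')$ vertical. Then $\Gamma_{e'e}=\sum_jU_jW_j$, where
$$U_j=2^{-j}\sum_{2^j\le a<2^{j+1}}\frac{\lambda_a}{\lambda_{2^j}}s_a(i)c_a(p),\qquad W_j=2^{-j}\sum_{2^j\le b<2^{j+1}}\frac{\lambda_{2^j}}{\lambda_b}c_b(q)s_b(i').$$
Clearly $|W_j|\le2/N$. Also $s_a(i)c_a(p)=(\sin a\omega_1+\sin a\omega_2)/N$ for two angles $\omega_1,\omega_2\in[-\pi,\pi]$ that do not depend on $a$.

Within each block, the weights $\lambda_a/\lambda_{2^j}$ increase and lie in $[1,2]$. For $\omega\ne0$, the bound $|\sin a\omega|\le a|\omega|$ and summation by parts therefore give
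$$\Bigl|2^{-j}\sum_{2^j\le a<2^{j+1}}\frac{\lambda_a}{\lambda_{2^j}}\sin a\omega\Bigr|=\mathcal O\Bigl(\min\Bigl(2^j|\omega|,\frac1{2^j|\omega|}\Bigr)\Bigr).$$
The right side sums to $\mathcal O(1)$ over $j$, and the left side vanishes for $\omega=0$. Hence $\sum_j|U_j|=\mathcal O(1/N)$, as required. ∎

### B.3 Proof of Theorem 1

If $y_x=1$ then $c_y(x)=0$, so $F(y)$ almost surely has a facility at $x$. This is all we need from $\alpha<\infty$. In particular integral inputs are fixed, so $\sigma\ge1$, and we may assume $k\ge512$.

Let $N$ be the largest power of two with $2N^8\le k$. Put
$$s=N^3,\qquad t=N^4,\qquad m=N^6=s^2=tN^2 .$$
Then $L\ge2sN$. Let $V=\{0,\dots,L-1\}^2$, and let $H$ be the grid on $\{0,\dots,N-1\}^2$.

**Inputs.** To each vertex $p$ of $H$ assign the block $2sp+\{0,\dots,s-1\}^2\subseteq V$. The blocks occupy at most a quarter of $V$. Let $y^0$ be the indicator of $k-m$ vertices outside them.

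Every $z\in Q$ has all its coordinates in $[0,m]$. Define $y(z)$ by adding mass $z_p$ to $y^0$ in block $p$, filling the vertices of the block to $1$ one after another in a fixed order. Vertices of adjacent blocks are within distance $4s$, so
$$\|y(z+\varepsilon\chi_e)-y(z)\|\le4s\varepsilon .$$

**Outputs.** Independently of the rounding, draw $\xi$ uniformly from $\{0,\dots,s-1\}$. Define $\Pi:V\to V(H)$ by applying $x\mapsto\min(N-1,\lfloor(x+\xi)/2s\rfloor)$ to both coordinates. It maps block $p$ to $p$. It maps adjacent vertices to equal or adjacent vertices, the latter with probability at most $1/s$. So the push-forward $\Pi_*$ satisfies $\mathbb E\|\Pi_*g\|_H\le\|g\|/s$.

Let $G(z)=\Pi_*\bigl(F(y(z))-y^0\bigr)$. The last two estimates give the second hypothesis of Lemma 3 with $\kappa=4\sigma$. The vector $G(z)$ has sum $m$, and almost surely $G(z)_p\ge\lfloor z_p\rfloor$ for every $p$. So the first hypothesis holds with $\beta=2N^2$.

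Since $\operatorname{diam}(H)\le2N$, the grid $H$ has a linear routing of ratio at most $8\sigma+24/N\le20\sigma$. Lemma 4 gives $\sigma=\Omega(\log N)=\Omega(\log k)$. ∎

## C Analysis of Algorithm 1 (Proofs of Section 4)

**Roadmap.** Section C.1 proves Lemma 5. Section C.2 bounds the probability that a label changes at a single level. Sections C.3 and C.4 sum these bounds for the moving cost and the connection cost.

### C.1 Proof of Lemma 5

We use downward induction on $j$. We know that $d(u,u')\le2r_j$, by induction or, when $j=h-1$, by the choice of $h$.

If the common label has a color, then $\pi_j(u)$ and $\pi_j(u')$ have the same color and are within distance $3r_j$. So they coincide, and $d(u,u')\le r_j$.

Suppose that the label is heavy and $d(u,u')>r_j$. The inner weights around $u$ and $u'$ have disjoint supports, and both supports lie within $3r_j$ of $u$. Under $y$ we therefore have $J_j(u)\ge I_j(u)+I_j(u')$. Test (T2) gives $I_j(u)\ge2I_j(u')$ and $I_j(u)\ge2/3$, so
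$$I_j(u)-I_j(u')\ge1/3 .$$
By symmetry, the same difference is at most $-1/3$ under $y'$. But $y$ and $y'$ have equal sums, so each inner mass changes by at most $\frac12\|y-y'\|_1\le1/10$. This is a contradiction. ∎

### C.2 Estimates for One Level

For $a\in V$ write $m_a(t)=y(B(a,t))$ and $\mu_a(t)=1+m_a(t)$. Define
$$S_j(a)=m_a(6r_j)-m_a(r_j/8),\qquad e_j(a)=\frac{S_j(a)}{\max(1,m_a(r_j))},\qquad g_j(a)=\min(1,e_j(a)).$$

**Claim 1.** *For every $a$ we have $\sum_jg_j(a)\lesssim\log(k+1)$. For every $a$ and $j$ we have $\sum_{u\in B(a,6r_j)}y_u/\hat I_j(u)\lesssim1$.*

*Proof.* Let $X_j=\mu_a(6r_j)/\mu_a(r_j/8)$. Then $e_j(a)\le2(X_j-1)$, so $g_j(a)\lesssim\ln X_j$. Since $6r_j\le r_{j+6}/8$, telescoping gives $\sum_j\ln X_j\le6\ln(k+1)$.

For the second bound, partition $B(a,6r_j)$ into $\lesssim1$ sets of diameter at most $r_j/4$. Every point $u$ of such a set $Z$ has $I_j(u)\ge y(Z)$. So each set contributes at most $1$. ∎

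**Claim 2.** *Fix numbers $0\le I\le J$ and $0\le I'\le J'$. In the two tests, first replace $I$ by $I'$ and then $J$ by $J'$. Over the choice of $\theta_j$:*

1. *the first replacement changes an outcome with probability at most $12|I-I'|/\hat J$;*
2. *the second does so with probability at most $24|J-J'|/\hat J$, and only if $\min(J,J')\le\frac32\hat I'$.*

*Proof.* The tests compare $\theta_j$, which has density $12$, with $\min(1,J)$ and $I/\hat J$. This gives the first item. For the second, use
$$|\min(1,J)-\min(1,J')|\le\frac{|J-J'|}{\hat J},\qquad \Bigl|\frac{I'}{\hat J}-\frac{I'}{\hat J'}\Bigr|=\frac{I'}{\hat J'}\cdot\frac{|\hat J-\hat J'|}{\hat J}\le\frac{|J-J'|}{\hat J}.$$
If $\min(J,J')>\frac32\hat I'$, then (T1) passes and (T2) fails both before and after the second replacement. ∎

**Claim 3.** *Let $j\ge1$ and $\ell>0$. With probability $1-\mathcal O(\ell/r_j)$, both $\pi_j$ and the level-$j$ type are constant on $B(a,\ell)$. The implied constant depends only on the dimension.*

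*Proof.* We may assume $\kappa:=\ell/r_j\le1/8$. If $\pi_j$ is not constant on the ball, then $|d(a,w)-\rho_j|\le\ell$ for one of the $\lesssim1$ points $w\in N_j\cap B(a,r_j)$. This has probability $\lesssim\kappa$.

For the type, drop the index $j$ and show the dependence of $J$ on $\zeta$. Every $b\in B(a,\ell)$ satisfies
$$J(a;\zeta-\kappa)\le J(b;\zeta)\le J(a;\zeta+\kappa),\qquad |I(b)-I(a)|\le4\kappa\,m_a(r)\le4\kappa\,J(a;\zeta-\kappa).$$
So if $a$ passes (T2) with parameters $(\theta+4\kappa,\zeta+\kappa)$, then every $b$ passes it with $(\theta,\zeta)$. If some $b$ passes it with $(\theta,\zeta)$, then $a$ passes it with $(\theta-4\kappa,\zeta-\kappa)$.

The two events for $a$ are nested. Their probabilities differ by $\mathcal O(\kappa)$, because a shift by $\mathcal O(\kappa)$ changes the law of $(\theta,\zeta)$ by $\mathcal O(\kappa)$ in total variation. The same argument applies to (T1), with $(\theta,\zeta-\kappa)$ and $(\theta,\zeta+\kappa)$. ∎

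**Claim 4.** *Let $j\ge1$. The point $a$ is open at level $j$ with probability $\lesssim g_j(a)$. If $\ell=d(a,b)\le r_j/8$, each of the following events has probability $\lesssim g_j(a)\,\ell/r_j$:*

1. *$a$ and $b$ have different types at level $j$;*
2. *both are open at level $j$ and $\pi_j(a)\ne\pi_j(b)$.*

*Proof.* We have $\hat J_j(a)\ge\max(1,m_a(r_j))$. Given $\zeta_j$, the probability that $a$ is open is at most $12(J_j(a)-I_j(a))/\hat J_j(a)\le12e_j(a)$. It is also at most $1$. Since $\rho_j$ is independent of the types, this and Claim 3 bound the second event.

A point $v$ has different weights around $a$ and $b$ only if $r_j/8<d(a,v)\le6r_j$. Hence
$$|I_j(a)-I_j(b)|+|J_j(a)-J_j(b)|\le5S_j(a)\,\ell/r_j .$$
By Claim 2, the first event has probability $\lesssim e_j(a)\ell/r_j$. By Claim 3, it also has probability $\lesssim\ell/r_j$. ∎

### C.3 Bounding the Moving Cost (Proof of Lemma 6)

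Split an optimal transportation plan from $y$ to $y'$ into small steps. By the triangle inequality, it suffices to treat the case in which $y'$ arises from $y$ by moving mass $\varepsilon\le1/10$ from $a$ to $b$. Let $\ell=d(a,b)\ge2$.

**Reduction to the tree.** Condition on all $\rho_j,\zeta_j,\theta_j$. Let $\delta_{(j)}$ and $\Delta_{(j)}$ be the quantities of Lemma 2 for the level-$j$ nodes. Match the facilities of the two outputs greedily from the leaves upwards. The expected number of pairs that do not share a level-$j$ node is $\Delta_{(j)}/2$.

Every occupied address is the address of some point. By Lemma 5, two matched facilities with the same address have the same location. Suppose instead that the highest level at which their addresses differ is $j$. Then neither address is final above $j$. The corresponding points are within $2r_j$ of each other, and each is within $r_j/2$ of its location. So the pair costs at most $3r_j$.

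A symbol has $\lesssim1$ bits, and the differences $\delta_i$ do not decrease with depth. Lemma 2 with $s=1$ thus gives $\Delta_{(j)}\lesssim\sum_{i\ge j}\delta_{(i)}$. Removing the conditioning,
$$\mathbb E\|F(y)-F(y')\|\lesssim\mathbb E\sum_jr_j\,\delta_{(j)} .$$

Pass between the two mass distributions on the tree in two stages. First move each mass $y_u$ from the address of $u$ under $y$ to its address under $y'$. Then move mass $\varepsilon$ from the address of $a$ to the address of $b$, both under $y'$. A unit of mass whose address changes at level $j$ and nowhere above adds at most $4r_j$ to $\sum_ir_i\delta_{(i)}$. It therefore suffices to prove the next two claims.

**Claim 5.** *Let $p_j$ be the probability that $j$ is the highest level at which the addresses of $a$ and $b$ under $y'$ differ. Then $\sum_jr_jp_j\lesssim\ell\log(k+1)$.*

*Proof.* In this proof all quantities refer to $y'$. The levels with $r_j<8\ell$ contribute $\mathcal O(\ell)$. At any other level, either one of the two events of Claim 4 occurs, or $j$ is the highest final level of $a$ and $\pi_j(a)\ne\pi_j(b)$. The types are independent of $\rho_j$, so
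$$r_jp_j\lesssim\ell\,\bigl(g_j(a)+\Pr[j\text{ is the highest final level of }a]\bigr).$$
The last probabilities sum to at most $1$. Now apply Claim 1. ∎

**Claim 6.** *Let $M_j=r_j\sum_uy_u\Pr[u\text{ has different level-}j\text{ types under }y\text{ and }y']$. Then $\sum_jM_j\lesssim\varepsilon\ell\log(k+1)$.*

*Proof.* Unprimed quantities refer to $y$. We have $M_0=0$. Fix $j\ge1$ and drop it from $r,I,J,\zeta$.

The masses $I(u)$ and $J(u)$ change by $\mathcal O(\varepsilon\min(1,\ell/r))$, and only if $u$ is within $5r$ of $a$ or $b$. Since $\hat J\ge\hat I$, Claim 2 and the second part of Claim 1 give
$$M_j\lesssim\varepsilon\min(r,\ell). \tag{3}$$
So the levels with $r<8\ell$ contribute $\lesssim\varepsilon\ell$ in total.

Now let $r\ge8\ell$. Only points $u$ with $r/8<d(a,u)\le6r$ are affected, and their total mass is at most $S_j(a)$. Let $t_j$ be the least $t\ge\ell$ with
$$\mu_a(t)\ge2^{\lfloor\log_2\mu_a(r)\rfloor}.$$
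Then $t_j\le r$ and $\mu_a(t_j)\ge\mu_a(r)/2$. As $j$ varies, $t_j$ takes at most $1+\log_2(k+1)$ values. Each value contributes a geometric series with terms at most $1$ to the following sum, so
$$\sum_{j:\,r_j\ge8\ell}t_j/r_j\lesssim\log(k+1). \tag{4}$$
We treat the two replacements of Claim 2 separately.

*Inner mass.* If $I(u)$ changes, then $d(a,u)\le r$, and so $J(u)\ge m_a(r)$. This replacement contributes $\lesssim\varepsilon\ell\,e_j(a)$ to $M_j$.

*Outer mass.* Given $\zeta$, this replacement changes an outcome for $u$ with probability $\lesssim\varepsilon\ell/(r\hat I(u))$. It can do so only under two conditions. First, $a$ or $b$ must have positive outer weight, which requires
$$\zeta>\zeta^*:=\frac{d(u,a)-\ell}{r}-1 .$$
Second, by Claim 2 and $\varepsilon\le1/10$, we must have $J(u)\le2\hat I(u)$.

Since $\ell\le t_j$, every point of $B(a,t_j)$ has outer weight at least $\min(1,\zeta-\zeta^*-2t_j/r)$ around $u$. Note that $I(u)$ does not depend on $\zeta$. If $m_a(t_j)>2\hat I(u)$, the two conditions therefore confine $\zeta$ to an interval of length $2t_j/r+2\hat I(u)/m_a(t_j)$. Otherwise $\hat I(u)/\mu_a(t_j)\ge1/3$. In both cases the conditions hold with probability at most
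$$\frac{2t_j}{r}+\frac{3\hat I(u)}{\mu_a(t_j)} .$$
By Claim 1, this replacement contributes
$$\lesssim\varepsilon\ell\sum_{u:\ r/8<d(a,u)\le6r}y_u\Bigl(\frac{t_j}{r\,\hat I(u)}+\frac1{\mu_a(t_j)}\Bigr)\lesssim\varepsilon\ell\Bigl(\frac{t_j}{r}+e_j(a)\Bigr).$$

Combining the two replacements with (3) gives $M_j\lesssim\varepsilon\ell\,(t_j/r_j+g_j(a))$. Summing by (4) and Claim 1 proves the claim, and with it Lemma 6. ∎

### C.4 Bounding the Connection Cost (Proof of Lemma 7)

Fix $x$ and let $c=c_y(x)$. Let $\nu\le y$ be a nearest unit of mass to $x$, so that $\sum_u\nu_u\,d(x,u)=c$.

Let $\mathcal E_0$ be the event $d(x,F)>0$. For $j\ge1$, let $\mathcal E_j$ be the event $d(x,F)>3r_j$. Considering the largest $j$ for which $\mathcal E_j$ occurs, we get
$$\mathbb E\,d(x,F)\le6\sum_{j<h}r_j\Pr[\mathcal E_j]. \tag{5}$$
The levels with $r_j<2c$ contribute $\mathcal O(c)$. From now on we consider only levels with $r_j\ge2c$.

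At such a level, $m_x(3r_j)\ge1-c/(3r_j)>3/4$. So $x$ is not final there, unless $j=0$. By Lemma 5, a facility below the level-$j$ node of $x$ is located within $3r_j/2$ of $x$. For $j=0$ it is located at $x$.

Let $L_i$ be the $\nu$-mass of the points whose level-$i$ label differs from that of $x$. The level-$j$ node of $x$ has mass at least $1-\sum_{i\ge j}L_i$. By Lemma 2, a node of mass $w$ is empty with probability $\max(0,1-w)$. Hence
$$\Pr[\mathcal E_j\mid\text{all labels}]\le\sum_{i\ge j}L_i. \tag{6}$$
Claims 3 and 4 give, respectively,
$$\mathbb EL_i\lesssim\frac c{r_i},\qquad\qquad \mathbb EL_i\lesssim\frac{c\,g_i(x)}{r_i}+\nu\{u:d(x,u)>r_i/8\}. \tag{7}$$
The second bound uses that $x$ is not final at level $i\ge1$. Both bounds also hold for $i=0$, since $L_0\le\nu(V\setminus\{x\})$.

Let $r^*$ be the least radius with $m_x(r^*)\ge K$, and let $r^*=\infty$ if $k<K$. Since $y_x\le1<K$, we have $r^*\ge2$.

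**Levels with $r_j<r^*$.** By (6), their contribution to (5) is
$$\lesssim\sum_{i:\,r_i\ge2c}\min(r_i,r^*)\,\mathbb EL_i .$$
For the terms with $6r_i\ge r^*$, the first bound in (7) gives a geometric series of sum $\lesssim c$.

For the terms with $6r_i<r^*$, use the second bound. The annuli that define $S_i(x)$ lie in a ball of mass less than $K$, and each point lies in at most six of them. So $\sum_ig_i(x)\le\sum_iS_i(x)\le6K$ over these $i$. Also
$$\sum_ir_i\,\nu\{u:d(x,u)>r_i/8\}\le16c .$$
Thus these levels contribute $\lesssim c$.

**Levels with $r_j\ge r^*$.** Let $Z=B(x,r^*)$, and say that level $i$ *cuts* $Z$ if its label is not constant on $Z$. For $i\ge j$, every point of $Z$ has outer mass at least $y(Z)\ge1$, so it is not final at level $i$.

Suppose that at most one level $i\ge j$ cuts $Z$. Then $Z$ is spread over at most $K$ level-$j$ nodes. One of them has mass at least $1$ and so holds a facility. By Lemma 5, this facility is within $r^*+3r_j/2\le3r_j$ of $x$. Therefore $\mathcal E_j$ requires cuts at two different levels, and (6) improves to
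$$\Pr[\mathcal E_j\mid\text{all labels}]\le\sum_{i\ge j}L_i\sum_{i'\ge j,\ i'\ne i}\mathbb 1[\text{level }i'\text{ cuts }Z].$$
Labels at different levels are independent. By (7) and Claim 3,
$$\Pr[\mathcal E_j]\lesssim\frac c{r_j}\cdot\frac{r^*}{r_j}.$$
These levels contribute $\lesssim c\sum_{r_j\ge r^*}r^*/r_j\le2c$ to (5). This proves Lemma 7 and completes the proof of Theorem 2. ∎
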